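# Bounding the Impact of Popularity Shape on LRU Caches under Shot Noise Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Shot Noise Model (SNM) is usually fitted by reducing each popularity profile to one number, its life-span, on the grounds that its shape hardly affects an LRU cache. We determine how far this reduction can be justified for a single cache with unit-size contents. Our bounds concern the exact hit probability, for every cache size and every mix of life-spans and request volumes with finite mean.

At equal life-span, the exponential is the worst log-concave profile. The power law of exponent $\zeta$ is the worst profile $\lambda$ for which $\lambda^{-1/\zeta}$ is convex. Changing log-concave shapes at fixed life-spans moves the hit probability by at most $0.2379\ldots$, and this constant is best possible. For the power-law classes we give a bound that is sharp in the limit of large volumes, where it tends to one as $\zeta\downarrow1$.

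No other life-span that scales with the time unit reduces the worst log-concave gap to $0.1$. On non-increasing profiles, any $k$ continuous parameters leave a worst-case gap of at least $1/(k+1)$.

## I. Introduction

A traffic model is useful for cache dimensioning only if its parameters can be measured. In the SNM of Traverso et al. [1], [2], each content has a request volume $V$ and a popularity profile $\lambda$, which is a probability density over its age. A whole function is hard to estimate from a few requests, so [1] proposes to keep only the *life-span*

$$L=\Big(\int_0^\infty\lambda(t)^2\,dt\Big)^{-1}$$

and to choose the shape freely. The proposal rests on a small-cache approximation that involves $\lambda$ only through $L$, on a large-cache limit that does not involve $\lambda$ at all, and on experiments with uniform, exponential and power-law shapes.

### A. Why a worst-case bound is needed

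Later analyses depend on this insensitivity. Garetto, Leonardi and Traverso [3] invoke it to replace shots by ON-OFF sources, and Leconte et al. [4] invoke it to work with rectangular shots. Yet the two asymptotic formulas say nothing about intermediate cache sizes.

The closest earlier analysis is by Ahmed et al. [5]. They identify $\int\lambda^2$ as the parameter governing small caches, and bound the distance from the large-cache limit by a tail of $\lambda$. Leonardi and Torrisi [6] and Olmos, Graham and Simonian [7] control the error of Che's approximation [8] for a *given* model. The latter also derive an exact formula, which we use. To our knowledge, no earlier work finds the extremal shapes or the largest error caused by choosing the wrong one.

Exponential and Pareto densities are known to be extremal in comparisons of Rényi entropies [9], [10], and $\ln L$ is such an entropy. Those results concern the distribution of the values of $\lambda$, which determines LRU performance when volumes are infinite. At finite volumes one must instead control the mass of $\lambda$ in windows of every length. Our proofs also use two classical ideas: single crossing [11], and the Borsuk–Ulam theorem as an obstacle to continuous parametrization [12].

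### B. Paper contributions

**(C1)** We show that the exponential and power-law profiles minimize the hit probability within their convexity classes, at all cache sizes and volumes simultaneously (Sec. III-A).

**(C2)** We show that the small-cache approximation of [1] is an upper bound for every profile and cache size (Sec. III-B).

**(C3)** We find the exact worst-case effect of shape for log-concave profiles. For the power-law classes we find it up to a term that vanishes for large volumes (Sec. III-D).

**(C4)** We prove that the effect survives any scale-respecting redefinition of the life-span and, for non-increasing profiles, any finite list of continuous parameters (Sec. III-E).

## II. Traffic Model and Profile Classes

### A. Basic model for a single cache

Contents of unit size appear according to a stationary Poisson process of rate $\gamma$. They carry i.i.d. marks $(V,\lambda)$. Here $V>0$, $\mathbb E[V]<\infty$, and $\lambda$ is a square-integrable probability density that vanishes on $(-\infty,0)$. Given the marks, a content born at time $\tau$ is requested according to an independent Poisson process of intensity $V\lambda(t-\tau)$.

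The volume and the profile may be dependent, so multi-class traffic is included. Two models are *matched* if they have the same $\gamma$ and the same law of $(V,L)$. A model is *single-type* if its mark is deterministic.

We use the notation

$$\phi(y)=\frac{1-e^{-y}}{y},\qquad \operatorname{Ein}(y)=\int_0^y\phi,\qquad \hat{\mathbb E}[\,\cdot\,]=\frac{\mathbb E[V\,\cdot\,]}{\mathbb E[V]}.$$

For a fixed mark, let $X$ have density $\lambda$ and tail function $\bar F$. Set

$$Y_\lambda(t)=\int_X^{X+t}\lambda,\qquad \mu_{V,\lambda}(t)=\mathbb E\big[e^{-VY_\lambda(t)}\big].$$

Two elementary bounds will be used repeatedly:

$$Y_\lambda(t)\le\bar F(X),\qquad \mathbb E[Y_\lambda(t)]=\int_0^t\!\!\int\lambda(s)\lambda(s+u)\,ds\,du\le \frac tL. \tag{1}$$

The second is Cauchy–Schwarz. Since $\bar F(X)$ is uniform on $(0,1)$, the first gives $\mu_{V,\lambda}\ge\phi(V)$. Hence the continuous non-increasing function $m(t)=\hat{\mathbb E}[\mu_{V,\lambda}(t)]$ is bounded below by

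$$q=\hat{\mathbb E}[\phi(V)]\in\big(0,\,1/\mathbb E[V]\big],$$

the miss probability of an infinite cache.

Che's approximation for capacity $c>0$ is

$$h(c)=1-m(T),\qquad\text{where}\quad c=\gamma\,\mathbb E[V]\int_0^Tm. \tag{2}$$

The exact LRU hit probability $p_{\rm hit}(C)$ is the mean number of hits per content divided by $\mathbb E[V]$. By [7, Theorem 3, Proposition 5 and Eq. (10)], for every integer $C\ge1$,

$$p_{\rm hit}(C)=\mathbb E[h(\Gamma_C)],\qquad \Gamma_C\sim\mathrm{Gamma}(C,1). \tag{3}$$

The law of $\Gamma_C$ does not depend on the traffic. It therefore suffices to prove each comparison for $h$ at every $c$.

### B. Profile classes

For $1<\zeta<\infty$, let $\mathcal P_\zeta$ contain the profiles for which $\lambda^{-1/\zeta}$ is convex, with value $+\infty$ where $\lambda=0$. Let $\mathcal P_\infty$ contain the log-concave profiles. The classes grow as $\zeta$ decreases. All their members are unimodal, and may rise before they decay. For example, uniform, triangular, exponential and truncated Gaussian shapes belong to $\mathcal P_\infty$.

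Put $\alpha=\zeta/(\zeta-1)$, with $\alpha=1$ for $\zeta=\infty$. The *reference profile* $\lambda_{\zeta,L}$ is defined by

$$\lambda(t)=\frac{\alpha+1}{L}\,\bar F(t)^\alpha,\qquad t\ge0. \tag{4}$$

It belongs to $\mathcal P_\zeta$ and has life-span $L$. For $\zeta=\infty$ it is the exponential density of mean $L/2$. Otherwise it is the power law of [1],

$$\lambda(t)=\frac{\zeta-1}{\delta}\Big(1+\frac t\delta\Big)^{-\zeta},\qquad \delta=\frac{L(\zeta-1)^2}{2\zeta-1}.$$

## III. Analysis of LRU at a Fixed Life-Span

### A. The worst profile

**Theorem 1.** *Let $1<\zeta\le\infty$, and consider a model whose profiles all lie in $\mathcal P_\zeta$. Replace each profile by the reference profile with the same life-span. Then neither $h(c)$ nor $p_{\rm hit}(C)$ increases, for any $c$ or $C$.*

*Proof:* See Appendix A. ∎

**Remark.** If the true profiles are log-concave, fitting exponential shots to the true volumes and life-spans gives a conservative prediction. It is the best guarantee these data allow, since the fitted model is itself a candidate for the truth.

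### B. The small-cache formula

**Proposition 1.** *For every model and every $C$,*

$$p_{\rm hit}(C)\le\frac C\gamma\,\frac{\mathbb E[V^2/L]}{\mathbb E[V]^2}.$$

*Proof:* We may assume $\kappa=\hat{\mathbb E}[V/L]<\infty$. Jensen's inequality and (1) give $m(t)\ge e^{-\kappa t}$. By (2),

$$\frac{c}{\gamma\mathbb E[V]}\ge\frac{1-e^{-\kappa T}}{\kappa}\ge\frac{h(c)}{\kappa}.$$

Now apply (3) and $\mathbb E[\Gamma_C]=C$. ∎

For a common life-span, the right-hand side is the approximation in [1, Corollary 2].

### C. Large-volume regime

Our examples come from popular contents. Define

$$\psi_\lambda(x)=\int\lambda(s)e^{-x\lambda(s)}ds.$$

For $n>0$, let $H_\lambda(n)=1-\psi_\lambda(x)$, where $x$ solves $\int_0^x\psi_\lambda=n$. If there is no solution, let $H_\lambda(n)=1$.

**Lemma 1.** *If $\lambda$ is non-increasing on $(0,\infty)$, then*

$$\psi_\lambda(Vt)\le\mu_{V,\lambda}(t)\le\psi_\lambda(Vt)+\phi(V). \tag{5}$$

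*For the single-type model with this profile and $\gamma=C/n$,*

$$\lim_{V\to\infty}\lim_{C\to\infty}p_{\rm hit}(C)=H_\lambda(n).$$

*Proof:* Let $U(s)=\int_s^{s+t}\lambda$. For $s>0$ we have $t\lambda(s+t)\le U(s)\le t\lambda(s)$, and the second inequality gives the lower bound in (5). Since $\lambda(s)=\lambda(s+t)-U'(s)$,

$$\mu_{V,\lambda}(t)=\int_0^\infty\lambda(s+t)e^{-VU(s)}ds+\frac{1-e^{-VU(0)}}V.$$

This gives the upper bound.

The value $h(\gamma n)$ is continuous in $n$ and independent of $\gamma$. Since $\Gamma_C/C\to1$ in probability, it is the inner limit. With $x_V=VT$, equation (2) reads $n=\int_0^{x_V}\mu_{V,\lambda}(x/V)\,dx$. By (5) the integrand converges uniformly to $\psi_\lambda$. Thus $x_V$ tends to the solution defining $H_\lambda(n)$, or to infinity if there is none. As $\psi_\lambda(\infty)=0$, the claim follows. ∎

The uniform profile on $[0,1]$ has $\psi_\lambda(x)=e^{-x}$, so $H_\lambda(n)=\min(n,1)$. For $\lambda_{\zeta,1}$ we write simply $\psi$. By (4),

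$$\psi(a)=\int_0^1e^{-(\alpha+1)av^\alpha}dv,\qquad \int_0^\infty\psi=\infty.$$

Define $a_*$ and $g_\zeta$ by

$$\int_0^{a_*}\psi=1,\qquad g_\zeta=\psi(a_*). \tag{6}$$

For $\zeta=\infty$ we have $\psi(a)=\phi(2a)$. Hence

$$g_\infty=\phi(y_*)=0.2379\ldots,\qquad \operatorname{Ein}(y_*)=2,\qquad y_*=4.1353\ldots$$

### D. The largest effect of shape

**Theorem 2.** *Let $M_0$ and $M_1$ be matched models with hit probabilities $p_0$ and $p_1$. Suppose that the profiles of $M_0$ lie in $\mathcal P_\zeta$. Those of $M_1$ may be arbitrary.*

*(i) If $\zeta=\infty$, then $p_1(C)-p_0(C)\le g_\infty$ for every $C$.*

*(ii) If $1<\zeta<\infty$, then $p_1(C)-p_0(C)\le g_\zeta+2q$ for every $C$.*

*(iii) In neither bound can $g_\zeta$ be lowered, even for single-type models with a uniform profile in $M_1$. Moreover, $g_\zeta\to1$ as $\zeta\downarrow1$.*

*Proof:* Parts (i) and (ii) are proved in Appendix B.

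For (iii), give $M_0$ the profile $\lambda_{\zeta,1}$ and $M_1$ the uniform profile on $[0,1]$. Take $\gamma=C$ and a common volume $V$. Let $C\to\infty$ and then $V\to\infty$. By Lemma 1, $p_1\to1$ and $p_0\to1-g_\zeta$, while $q\to0$.

As $\zeta\downarrow1$ we have $\alpha\to\infty$, so $\psi(2)\to1$ by dominated convergence. Eventually $a_*<2$, and then $g_\zeta\ge\psi(2)$. ∎

Applying (i) in both directions gives the following.

**Corollary 1.** *Over all cache sizes and all pairs of matched models with log-concave profiles, the supremum of $|p_1(C)-p_0(C)|$ equals $g_\infty$.*

**Remark.** In terms of required memory, the effect is unbounded. We have $\psi(a)\sim\Gamma(1+1/\alpha)\,((\alpha+1)a)^{-1/\alpha}$ as $a\to\infty$. In the limit of Lemma 1, a small miss probability $\varepsilon$ therefore needs

- $C/(\gamma L)=1-\varepsilon$ for uniform shots;
- $C/(\gamma L)\sim\frac12\ln(1/\varepsilon)$ for exponential shots;
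- $C/(\gamma L)=\Theta(\varepsilon^{-1/(\zeta-1)})$ for power-law shots.

### E. Extension to other parametrizations

One might hope to restore insensitivity with a better definition of life-span, or with a few more parameters.

Call $\tilde L$ a *generalized life-span* if it assigns a positive number to each log-concave profile, and is multiplied by $\delta$ when the profile is stretched in time by $\delta$. Examples are the mean age, a quantile range and the exponential of the Shannon entropy.

Call a real statistic of profiles *continuous* if, on step profiles with a given number of steps, it is continuous in their positive heights and lengths.

**Theorem 3.** *In each of the following cases there are two single-type models with the same $\gamma$ and $V$, and a cache size $C$, with the stated properties.*

*(i) Given a generalized life-span $\tilde L$, the profiles are log-concave and have equal $\tilde L$, and the hit probabilities differ by more than $0.1$.*

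*(ii) Given $k\ge1$ continuous statistics and $\varepsilon>0$, the profiles are non-increasing and agree in all $k$ statistics, and the hit probabilities differ by more than $1/(k+1)-\varepsilon$.*

*Proof:* By Lemma 1 it suffices to separate the functions $H_\lambda$.

(i) Take the uniform profile on $[0,1]$, and the exponential profile whose mean $\delta$ gives it the same $\tilde L$. The latter has $H_\lambda(n)=1-\phi(y)$ at $n=\delta\operatorname{Ein}(y)$.

If $\delta\ge0.35$, choose $n=1$. Then $\operatorname{Ein}(y)<2.86<\operatorname{Ein}(9.9)$, so the gap is $\phi(y)>\phi(9.9)>0.1$.

If $\delta<0.35$, choose $y=3/2$. The exponential profile gives $1-\phi(3/2)>0.482$. The uniform one gives $n<0.35\operatorname{Ein}(3/2)<0.379$.

(ii) Fix $N>1$. For $z$ on the boundary of $[-1,1]^{k+1}$, form a non-increasing profile with $k+1$ steps of equal mass and heights $\rho_i=N^{z_i-3i}$. Then

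$$\psi_\lambda(x)=\frac1{k+1}\sum_{i=1}^{k+1}e^{-\rho_ix}.$$

By the Borsuk–Ulam theorem, a continuous map from this boundary to $\mathbb R^k$ takes the same value at some pair $z,-z$. Apply this to the statistics. After possibly exchanging the two points, $z_j=1$ for some $j$.

Let $N\to\infty$ along a sequence on which $j$ is constant, and put $n=N^{3j}$. For each fixed $w>0$, the value $\psi_\lambda(nw)$ tends to $(k+1-j)/(k+1)$ for $z$, and to $(k+2-j)/(k+1)$ for $-z$. Any solution $x$ of $\int_0^x\psi_\lambda=n$ has $x/n\ge1$. If the limit is positive, a solution exists for large $N$ and $x/n$ stays bounded. By monotonicity of $\psi_\lambda$, the two values of $1-H_\lambda(n)$ tend to these same limits, which differ by $1/(k+1)$. ∎

## IV. Numerical Evaluation

The rounded values in this section are illustrations and are not used in the proofs. Solving (6) gives:

| $\zeta$ | $\infty$ | $3$ | $2$ | $1.5$ |
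|---|---|---|---|---|
| $g_\zeta$ | 0.238 | 0.326 | 0.392 | 0.487 |

Most of the log-concave gap already appears at moderate volumes. The next table evaluates (2) for single-type traffic at $c=\gamma L$.

| $V$ | $3$ | $25$ | $80$ | $\infty$ |
|---|---|---|---|---|
| Uniform | 0.66 | 0.92 | 0.97 | 1.00 |
| Exponential | 0.57 | 0.73 | 0.75 | 0.76 |

The popular classes measured in [1] have mean volumes between 25 and 87. Our results do not contradict the experiments reported there. In the trace shown for the single-cache validation, the classes whose shape was varied carry only about 8% of the requests.

## V. Conclusions

For a single LRU cache with log-concave profiles, volumes and life-spans determine the hit probability to within a band of width $0.2379\ldots$, and no smaller width is valid in general. Exponential shots always give the lowest hit probability in that class. Heavier tails widen the worst-case band up to the whole unit interval, and no generalized life-span removes the dependence on shape.

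We leave two questions open: whether the term $2q$ in Theorem 2(ii) can be dropped, and which generalized life-span is optimal.

## Appendix A. Proof of Theorem 1

We show that every $\lambda\in\mathcal P_\zeta$ of life-span $L$ satisfies

$$\mu_{V,\lambda}(t)\le\mu_{V,\lambda_{\zeta,L}}(t)\qquad\text{for all }V,t>0. \tag{7}$$

This suffices. The replacement then raises $m$ pointwise, so it lowers the solution $T$ of (2). Both changes raise $m(T)$. Thus $h$ does not increase, and by (3) neither does $p_{\rm hit}$.

### A. Reduction to non-increasing profiles

Let $\lambda^*$ be the non-increasing rearrangement of $\lambda$ on $[0,\infty)$. It has the same life-span. It also belongs to $\mathcal P_\zeta$, because the length of a nonempty sublevel interval of a convex function is concave in the level. We claim that

$$\Pr\{Y_\lambda(t)>y\}\ge\Pr\{Y_{\lambda^*}(t)>y\}\qquad(y>0). \tag{8}$$

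Assume the right-hand side is positive. The points $s\ge0$ with $\int_s^{s+t}\lambda^*>y$ form an interval $[0,s^*)$, and the right-hand side equals $\int_0^{s^*+t}\lambda^*-y$.

Fix $s<s^*$. By unimodality there is an interval $I$ of length $s+t$ on which $\lambda$ takes its largest values, so that $\int_I\lambda=\int_0^{s+t}\lambda^*$. Every window of length $t$ inside $I$ has mass at least $\int_s^{s+t}\lambda^*>y$.

The function $U(u)=\int_u^{u+t}\lambda$ vanishes at $\pm\infty$. It is unimodal, since $\lambda(u+t)-\lambda(u)$ cannot become positive after being negative. Hence $\{U>y\}$ is a bounded interval $(u_1,u_2)$, and $I\subseteq[u_1,u_2+t]$. Since $U(u_2)=y$,

$$\Pr\{Y_\lambda(t)>y\}=\int_{u_1}^{u_2+t}\lambda-y\ge\int_0^{s+t}\lambda^*-y.$$

Letting $s\uparrow s^*$ proves (8), and therefore $\mu_{V,\lambda}\le\mu_{V,\lambda^*}$. From now on $\lambda$ is non-increasing, positive on $(0,b)$ and zero beyond $b\le\infty$.

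### B. A single-crossing property

The function $k(s)=\lambda(s)/\bar F(s)^\alpha$ is non-decreasing on $(0,b)$. To see this, put $v=\bar F(s)$ and $J(v)=\lambda(s)^{1/\alpha}$. The function $J$ is locally Lipschitz, and almost everywhere

$$J'(v)=\begin{cases}(\zeta-1)\,(\lambda^{-1/\zeta})'(s),&\zeta<\infty,\\ (-\ln\lambda)'(s),&\zeta=\infty.\end{cases}$$

This is non-increasing in $v$, so $J$ is concave. Since $J\ge0$, the ratio $J(v)/v=k(s)^{1/\alpha}$ is non-increasing in $v$, as required.

Let $\Phi_\sigma(v)$ solve $\partial_\sigma\Phi=-\Phi^\alpha$ with $\Phi_0(v)=v$, and put $\Phi_\infty=0$. For finite $\sigma$ it is increasing in $v$, and it decreases strictly to zero as $\sigma$ grows.

Define $S_t(v)=\bar F(s+t)$, where $v=\bar F(s)$. Since $\bar F'=-k\bar F^\alpha$,

$$S_t(v)=\Phi_{\kappa(v)}(v),\qquad \kappa(v)=\int_s^{s+t}k,$$

with $\kappa(v)=\infty$ if $s+t\ge b$. The function $\kappa$ is non-increasing in $v$. For the reference profile it is the constant $(\alpha+1)t/L$.

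Choose $\sigma=\sigma(t)\in[0,\infty]$ such that

$$\int_0^1\Phi_\sigma\,dv=\int_0^1S_t\,dv=\int\lambda(s)\bar F(s+t)\,ds. \tag{9}$$

Then $S_t-\Phi_\sigma$ has integral zero. It is non-positive to the left of some $v_0$ and non-negative to its right. Consequently, for every bounded non-decreasing $\omega$,

$$\int_0^1\omega\,(S_t-\Phi_\sigma)\,dv=\int_0^1\big(\omega-\omega(v_0)\big)(S_t-\Phi_\sigma)\,dv\ge0. \tag{10}$$

### C. Using the life-span

We prove that $\sigma(t)\ge(\alpha+1)t/L$. If $t\ge b$ then $\sigma(t)=\infty$, so let $t<b$.

Convexity of $z^\alpha$ and (10) with $\omega=\alpha\Phi_\sigma^{\alpha-1}$ give

$$B_t:=\int_0^1S_t^\alpha\,dv\ge\int_0^1\Phi_\sigma^\alpha\,dv. \tag{11}$$

The measure $\pi_t(ds)=\bar F(s)^\alpha\lambda(s-t)\,ds$ has mass $B_t\le B_0=1/(\alpha+1)$. It is carried by $(t,b)$, where it dominates $\pi_0$ because $\lambda$ is non-increasing. Hence every upper tail of $\pi_t/B_t$ is at least the corresponding tail of $\pi_0/B_0$. As $k$ is non-decreasing,

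$$\int\lambda(s)\lambda(s-t)\,ds=\int k\,d\pi_t\ge\frac{B_t}{B_0}\int k\,d\pi_0=\frac{\alpha+1}{L}B_t. \tag{12}$$

The left-hand side is continuous in $t$, so we may differentiate (9):

$$\sigma'(t)\int_0^1\Phi_\sigma^\alpha\,dv=\int\lambda(s)\lambda(s+t)\,ds.$$

By (11) and (12), $\sigma'(t)\ge(\alpha+1)/L$. Since $\sigma(0)=0$, the claim follows.

### D. Conclusion

The window mass $v-S_t(v)$ is non-decreasing in $v$, because $\lambda$ is non-increasing. Thus (10) applies to $\omega=-e^{-V(v-S_t(v))}$. By convexity of the exponential,

$$\int_0^1\big(e^{-V(v-\Phi_\sigma)}-e^{-V(v-S_t)}\big)dv\ge V\int_0^1e^{-V(v-S_t)}(\Phi_\sigma-S_t)\,dv\ge0.$$

Finally $\Phi_\sigma\le\Phi_{(\alpha+1)t/L}$, so

$$\mu_{V,\lambda}(t)=\int_0^1e^{-V(v-S_t)}dv\le\int_0^1e^{-V(v-\Phi_{(\alpha+1)t/L})}dv=\mu_{V,\lambda_{\zeta,L}}(t).$$

This is (7). ∎

## Appendix B. Proof of Theorem 2

### A. Reduction to one content

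By Theorem 1 we may assume that $M_0$ uses reference profiles. By (3) it suffices to bound $h_1(c)-h_0(c)$. Write $g=g_\zeta$ and set

$$\theta=-\frac{a_*\psi'(a_*)}{g},\qquad R(a)=ga+\theta-a\psi(a)-\theta\int_0^a\psi.$$

Integration by parts gives $\alpha a\psi'(a)=e^{-(\alpha+1)a}-\psi(a)$. It follows that $0<\theta<1/\alpha\le1$, and that

$$R'(a)=g-(1+\theta-1/\alpha)\psi(a)-e^{-(\alpha+1)a}/\alpha$$

is increasing. Since $R(a_*)=R'(a_*)=0$, the function $R$ is convex and non-negative.

For a content with parameters $(V,L)$, measure time in units of $L/V$. Let $D(a)=\mu_{V,\lambda_{\zeta,L}}(aL/V)$, which does not depend on $L$. Suppose that a non-increasing function $\ell$, which may depend on $V$, satisfies

$$\mu_{V,\lambda}(xL/V)\ge\ell(x)\quad\text{for every profile of life-span }L. \tag{13}$$

Define

$$\Delta(a,x)=a\big[D(a)-\ell(x)-g\big]+\theta\Big[\int_0^aD-\int_0^x\ell\Big].$$

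Let $T_0$ and $T_1$ solve (2) in the two models. The ratio $r=T_1/T_0$ is deterministic, whereas $a=VT_0/L$ depends on the content. We have

$$h_1(c)-h_0(c)\le\hat{\mathbb E}\big[D(a)-\ell(ra)\big], \tag{14}$$

$$h_1(c)-h_0(c)\le g+\hat{\mathbb E}\big[\Delta(a,ra)/a\big]. \tag{15}$$

The first bound is immediate from (13). The second follows from the first, because equal capacities give

$$\hat{\mathbb E}\Big[\frac1a\Big(\int_0^aD-\int_0^{ra}\ell\Big)\Big]\ge\frac1{T_0}\Big(\int_0^{T_0}m_0-\int_0^{T_1}m_1\Big)=0.$$

### B. Proof of part (ii)

Take $\ell(x)=e^{-x}$, which satisfies (13) by (1) and Jensen's inequality. Replacing $D$ by $\psi$ in $\Delta$ gives

$$\Delta_0(a,x)=-R(a)+(\theta-a)e^{-x}.$$

We claim that $\Delta_0(a,x)\le0$ for $x\ge a$. This is clear if $a\ge\theta$.

For $a<\theta$, consider $d(a)=\psi(a)-e^{-a}$. We can write $\psi(a)=\mathbb E[e^{-aZ}]$ with $Z>0$ and $\mathbb E[Z]=1$, so $d\ge0$ everywhere. For $a\le1$, the inequality $z-1\ge\ln z$ and concavity of $z^{1-a}$ give

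$$\mathbb E[Ze^{-aZ}]\le e^{-a}\,\mathbb E[Z^{1-a}]\le e^{-a}.$$

Thus $d$ is non-decreasing on $[0,1]$, and

$$\frac{\Delta_0(a,x)}a\le\frac{\Delta_0(a,a)}a=d(a)+\frac\theta a\int_0^ad-g\le\frac{\Delta_0(\theta,\theta)}\theta\le0.$$

This proves the claim. Since $d\ge0$ and $\Delta_0(a,a)\le0$, we also have $d(a)\le g$ for all $a$.

By (5), $D\le\psi+\phi(V)$. If $r\ge1$, then (15) bounds the gap by $g+(1+\theta)q$. If $r<1$, then (14) bounds it by $g+q$. ∎

### C. Proof of part (i)

Here $\psi(a)=\phi(2a)$, and (6) gives

$$0.2379<g<0.238,\qquad 0.932<\theta=1-e^{-y_*}/g<0.933.$$

For the exponential profile,

$$D(a)=\phi(y),\qquad y=y(a)=V(1-e^{-2a/V}).$$

To remove the term in $q$ we need a better function $\ell$. Put

$$P_2(u)=1-e^{-u}(1+u),\qquad P_3(u)=P_2(u)-\tfrac12u^2e^{-u},$$

$$Q(u)=\int_0^uP_2=u-2+(2+u)e^{-u}.$$

**Step 1: a lower envelope.** For $0\le u\le V$ let

$$\ell_u(x)=e^{-u}(1+u-x)+\frac{P_3(u)}V,\qquad \ell(x)=\max_{0\le u\le V}\ell_u\big(\min(x,V/2)\big).$$

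To verify (13), put $Z=VY_\lambda(xL/V)$. By (1), $Z\le V\bar F(X)$ and $\mathbb E[Z]\le\min(x,V/2)$. The function $B(z)=e^{-z}-e^{-u}(1+u-z)$ is non-negative, and it decreases on $[0,u]$. Since $\bar F(X)$ is uniform,

$$\mathbb E[B(Z)]\ge\frac1V\int_0^uB=\frac{P_3(u)}V.$$

This proves (13).

We have $\partial_u\ell_u(x)=e^{-u}\big(x-u+u^2/(2V)\big)$. For $x\le V/2$, the maximizer is therefore the solution $u\in[x,V]$ of $x=u-u^2/(2V)$. At this $u$,

$$\ell(x)=e^{-u}+P_2(u)/V,\qquad \ell'(x)=-e^{-u}\quad(x<V/2).$$

For $x\ge V/2$ we have $\ell(x)=\phi(V)$. It follows that $\ell$ is non-increasing and $K(x)=\ell(x)+\int_0^x\ell$ is non-decreasing, and that

$$\ell(x)\ge\max\big(e^{-x},\phi(V)\big),\qquad K(x)\ge1+\frac{Q(x)}V\quad\text{for }x\le V/2. \tag{16}$$

Set $r_0=1/\ln2$ and $a_V=V/(2r_0)$. The conditions $a\le a_V$, $r_0a\le V/2$ and $y(a)\le V/2$ are equivalent. We prove, for all $V,a>0$, that

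$$D(a)-\ell(r_0a)\le g, \tag{17}$$

$$\Delta(a,x)\le0\qquad\text{for }x\ge r_0a. \tag{18}$$

Part (i) then follows from (14) and (17) when $r\le r_0$, and from (15) and (18) when $r\ge r_0$.

**Step 2: proof of (17).** For $a\ge a_V$ the left-hand side is decreasing, so assume $a\le a_V$. With $\nu=1/V$, the choice $u=y$ bounds it by

$$\phi(y)-e^{-y}(1+y-r_0a)-\nu P_3(y),\qquad a=-\frac{\ln(1-\nu y)}{2\nu}.$$

For fixed $y$ this is convex in $\nu\in(0,1/(2y)]$, because the power series of $a$ in $\nu$ has positive coefficients. It is therefore at most the larger of its endpoint values,

$$A_0=\phi(y)-e^{-y}-\Big(1-\frac{r_0}2\Big)ye^{-y},\qquad A_1=\phi(y)-e^{-y}-\frac{P_3(y)}{2y}.$$

We show that both are below $0.237$. In the following Taylor expansions, coefficients are rounded down and all omitted terms are positive. First,

$$ye^y(0.237-A_0)\ge0.237y+0.0156y^2-0.0482y^3-0.0022y^4+0.0015y^5+0.00058y^6.$$

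Use $0.0156y^2+0.00058y^6\ge0.006y^4$, divide by $y^3$, and apply the tangent bound $y^{-2}\ge0.27-0.054y$. The result is at least $0.0015(y-3)^2+0.0022>0$. Second,

$$2ye^y(0.237-A_1)\ge0.474y-0.526y^2+0.07y^3+0.037y^4+0.011y^5.$$

Divide by $y^2$, and bound $y^2$ and $y^3$ below by their tangents at $3/2$. The result is at least $0.474/y+0.255y-0.684$, which is positive by the AM–GM inequality.

**Step 3: proof of (18) for $a\le\min(\theta,a_V)$.** The function $a\ell(x)+\theta\int_0^x\ell=aK(x)+(\theta-a)\int_0^x\ell$ is non-decreasing. We may therefore take $x=r_0a<3/2$.

By concavity, $y(s)\ge r_0s$ on $[0,a_V]$. Hence

$$\int_0^aD\le\frac{\operatorname{Ein}(x)}{r_0}\le1-e^{-x}\le\int_0^x\ell.$$

For the middle inequality, note that $\operatorname{Ein}(x)/(1-e^{-x})$ is increasing, because the ratio of derivatives $(e^x-1)/x$ is increasing. Its value at $3/2$ is below $1.4<r_0$. Together with (17), this gives (18).

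**Step 4: proof of (18) for $\theta\le a\le a_V$.** The function $w\mapsto\phi(1/w)$ is concave, with derivative $P_2(1/w)$. For $s\le a_V$ and $z=2s/V\le\ln2$,

$$\frac1{y(s)}-\frac1{2s}=\frac1V\Big(\frac1{1-e^{-z}}-\frac1z\Big)\le\frac{2-r_0}V<\frac{0.56}V.$$

Here the bracket is increasing, since its derivative is $z^{-2}-(2\sinh(z/2))^{-2}$. Therefore

$$D(s)\le\psi(s)+0.56\,P_2(2s)/V\qquad(s\le a_V).$$

By (16) and the monotonicity of $K$, for $x\ge r_0a$,

$$a\ell(x)+\theta\int_0^x\ell=(a-\theta)\ell(x)+\theta K(x)\ge(a-\theta)\phi(V)+\theta+\frac{\theta Q(r_0a)}V.$$

Put $G(a)=\theta\big[Q(r_0a)-0.28\,Q(2a)\big]$. The last two bounds combine to give

$$-\frac Va\Delta(a,x)\ge\frac VaR(a)+\Big(1-\frac\theta a\Big)(1-e^{-V})+\frac{G(a)}a-0.56\,P_2(2a). \tag{19}$$

We bound the four terms in turn, using $V\ge2r_0a>2.88a$.

- $R$ is convex and non-negative, with $R(1)>0.122$ and $-0.301<R'(1)<-0.3$. So $R(a)\ge0.3\,(1.4-a)_+$.
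- We have $(1-\theta/a)e^{-V}\le(a-\theta)e^{-2.88a}/\theta\le e^{-1-2.88\theta}/(2.88\theta)<0.01$.
- $G$ is convex, since $G''(a)=\theta a\,(r_0^3e^{-r_0a}-2.24e^{-2a})>0$. Its tangent at $1$ gives $G(a)\ge0.258a-0.162$.
- $P_2(2a)$ is at most one, and is concave for $a\ge1/2$. Its tangent at $1$ gives $0.56\,P_2(2a)\le\min(0.56,\ 0.03+0.304a)$.

The right-hand side of (19) is thus at least

$$0.864\,(1.4-a)_++1.248-\frac{1.095}a-\min(0.56,\ 0.03+0.304a).$$

For $a\ge1.6$ this is positive, because $1.248-1.095/1.6>0.563$. For smaller $a$, replace the minimum by its second argument. The resulting function is concave on $[0.93,1.4]$ and on $[1.4,1.6]$. Its values at $0.93$, $1.4$ and $1.6$ exceed $0.16$, $0.01$ and $0.04$ respectively, so it is positive throughout.

**Step 5: proof of (18) for $a>a_V$.** Now $\ell=\phi(V)$ on $[r_0a,\infty)$, so $\Delta(a,x)\le\Delta(a,r_0a)$.

Put $\eta=D(a)-\phi(V)\ge0$. By (17), $\eta\le g$. Since $D(a)\le\phi(V/2)\le2\phi(V)$, also $\eta\le\phi(V)$. Convexity of $\phi$ and $2a/V\ge\ln2$ give

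$$aD'(a)=\frac{2a}V\,\phi'(y)(V-y)\le-\eta\ln2.$$

Consequently,

$$\frac{d}{da}\Delta(a,r_0a)=(\eta-g)+aD'(a)+\theta\eta-\theta(r_0-1)\phi(V)\le\eta\big[\theta(2-r_0)-\ln2\big]\le0.$$

Hence $\Delta(a,r_0a)\le\Delta(a_V,r_0a_V)$, which is non-positive by Step 3 or Step 4. This completes the proof of (18), and of part (i). ∎
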